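# Trading Independence for Dimension in Binary Embeddings of Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cabin sketch compresses categorical vectors of density $s$ to about $s^{3/2}$ bits, from which Hamming distances are estimated with error $O(\sqrt s)$. Its analysis assumes fully random hashing. We ask how many dimensions are needed when the hashing is only $k$-wise independent. For fixed $k$ and fixed failure probability, the answer is $\Theta(s^{1+1/(2\lfloor k/2\rfloor)})$, so the exponent $3/2$ is exactly the cost of pairwise independence. Linear dimension becomes possible at $k=(1+o(1))\ln s/\ln\ln s$. For every fixed $k$ we also determine the error, up to a constant factor, at every failure probability. The lower bounds hold for all estimators. The exponent does not improve if the OR in the sketch is replaced by parity or by another one-bit function of the load of a bin.

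## 1 Introduction

Many categorical datasets have millions of attributes, of which few are present in any one point. We write a point as a vector in $\{0,1,\dots,c\}^n$, with $0$ marking a missing attribute. Two points are compared by their Hamming distance
$$HD(u,v)=|\{i:u_i\ne v_i\}|.$$
Throughout, $s$ bounds the number of attributes present in at least one of the two points.

Verma, Pratap and Bera [1] proposed the sketch Cabin and the estimator Cham for such data. Cabin turns each category into a random bit, hashes the attributes into $d$ bins by a map $\pi$, and stores the OR of each bin. They take $d$ of order $s^{3/2}$ for an error of order $\sqrt s$.

Their $\pi$ is a table of $n$ independent values, whereas a $k$-wise independent map fits in $O(k)$ words. They leave open whether $k=2$ is enough. With a fully random $\pi$, however, $O(s)$ bins already give the same error [3]. This suggests that the spare dimensions can be exchanged for randomness.

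**Problem statement:** Determine the error of the sketch as a function of its dimension $d\ge2s$, the independence $k$ and the failure probability $\delta$. In particular, find the dimension that error $O(\sqrt s)$ requires for each $k$.

A natural first attempt is to compute the bias of the number of non-empty bins, which is known to be of order $s(s/d)^{k-1}$ in the worst case [8]. For every $k\ge3$ this gives the wrong exponent. The number can fluctuate by much more than its bias.

**Our results:**

- **Exact trade-off:** At any fixed failure probability we determine the error of the hashing step, with constants that do not depend on $k$ (Theorem 1). For error $O(\sqrt s)$, Cabin needs the following dimensions.

| $k$ | $2,3$ | $4,5$ | $6,7$ | any fixed $k$ | $(1+o(1))\frac{\ln s}{\ln\ln s}$ |
|---|---|---|---|---|---|
| order of $d$ | $s^{3/2}$ | $s^{5/4}$ | $s^{7/6}$ | $s^{1+1/(2\lfloor k/2\rfloor)}$ | $s$ |

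- **Every failure probability:** For fixed $k$ we determine the dependence on $\delta$ (Theorem 2). This answers the question in [1]. A pairwise independent $\pi$ gives error $O(\sqrt s)$ for constant $\delta$, but not the bound $O(\sqrt{s\ln(1/\delta)})$.

- **Other one-bit rules:** No function of the load that separates loads $0$ and $1$ achieves a better exponent than OR (Theorem 3).

**Informal version of Theorem 1:** *For fixed $k$, Cham has error $O(\sqrt s+s(s/d)^{\lfloor k/2\rfloor})$ under every $k$-wise independent $\pi$. Under some such $\pi$, no estimator does better.*

The lower bounds come from a move on the histogram of bin loads. It changes the number of colliding $j$-tuples of attributes and leaves every other collision count unchanged. Any $k$ hash values can detect only the first $\lfloor k/j\rfloor$ moments of this change. For $j>k/2$ they detect only its mean, so a large move with a random sign preserves $k$-wise independence.

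**Organisation of the paper:** Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 contains the construction and the proofs, and Section 5 lists open questions. The results concern worst-case hash families, and we report no experiments.

## 2 Related work

The second step of Cabin is BinSketch [2], whose estimator is that of linear counting [3]. FSketch [4] attains error $O(\sqrt{s\ln(1/\delta)})$ with $O(s)$ categorical coordinates, and Odd Sketch [5] uses parity in place of OR. All of these are analysed under full independence. If the bins hold signed counters, 4-wise independence already gives error $O(s/\sqrt d)$ [6]. The trade-off studied here therefore comes from reducing each bin to one bit.

The two closest works concern the number of non-empty bins. Kane, Nelson and Woodruff [7] showed that, for $d=\Theta(s)$, $O(\log s/\log\log s)$-wise independence approximately preserves its mean and variance. Our Lemma 3(a) is a truncated inclusion–exclusion argument in the same spirit.

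Aamand and Thorup [8, Section 1.4], adapting Mitzenmacher and Vadhan [9], state the tight bound $O(d(s/d)^k/k!)$ on its bias. They note that making this small requires $\Omega(\log s/\log\log s)$-wise independence. Bias alone forces only $d=\Omega(s^{1+1/(2k-2)})$ and half of our threshold for $k$. It also does not rule out estimators that correct for it. We know of no earlier matching bounds on the deviation, or on its tails, for general $k$.

Tight independence bounds are known for linear probing, min-wise hashing and the largest bucket [10, 11, 12]. From these works we take the idea of building a symmetric hash family by matching moments. The link between $k$-wise independence and the classical moment problem is developed in [13]. The word *trade* comes from design theory. Theorem 3 uses the elementary degree bound for two-valued polynomials; see [14].

## 3 Background

### 3.1 Revisiting Cabin and Cham [1]

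The first step, BinEm, sets $u'_i=\psi(i,u_i)$. Here $\psi(i,0)=0$ and the other values of $\psi$ are fair bits. The second step, BinSketch, sets $\tilde u_b=\bigvee_{i:\pi(i)=b}u'_i$ for $b=1,\dots,d$. The maps $\psi$ and $\pi$ are independent.

With $L(x)=\ln(1-x/d)/\ln(1-1/d)$, the estimators are
$$\mathrm{BinHamming}=2L(|\tilde u\vee\tilde v|)-L(|\tilde u|)-L(|\tilde v|),\qquad \mathrm{Cham}=2\cdot\mathrm{BinHamming}.$$

We have made two repairs to the description in [1]. The formula for BinHamming is the one that follows from [2, Algorithm 1]; the one printed in [1] is incomplete. Also, we let $\psi$ depend on the attribute. In [1] one table $\psi(a)$ serves all attributes, although the proofs treat the attributes as independent. Part (a) below shows that Theorem 2 of [1] needs this second repair.

**Lemma 1.** *(a) Let $c\ge2$ and $\psi(i,a)=\psi_1(i)\oplus\psi_2(a)$ for $a\neq0$, where $\psi_2$ is fully random. Let $\psi_1$ be zero, or fully random and independent of $\psi_2$ (which makes $\psi$ 3-wise independent). Then every estimator errs by at least $s/2$ on some pair with probability at least $1/4$.*

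*(b) If $\psi$ is 4-wise independent, then $\mathbb E\,(2HD(u',v')-HD(u,v))^2\le s$.*

*Proof.* (a) Let $u$ and $v$ equal $1$ and $2$, respectively, on the same $s$ attributes. The event $\psi_2(1)=\psi_2(2)$ has probability $1/2$, is independent of $\tilde u$, and forces $\tilde v=\tilde u$. On input $(\tilde u,\tilde u)$, one of the outcomes "at least $s/2$" and "at most $s/2$" has probability at least $1/2$. The first is wrong for $(u,u)$ and the second for $(u,v)$.

(b) The bits $u'_i\oplus v'_i$ with $u_i\ne v_i$ are fair and pairwise independent. The others are zero. ∎

### 3.2 Measuring the error

A random map is *$k$-wise independent* if its values at any $k$ distinct points are independent and uniform. An *estimator* is a possibly randomised function of the two sketches. It may depend on the law of $\pi$.

Let $\mathrm{err}_{\rm Cab}$ be the infimum of those $\Delta$ with the following property. For all $n$ and $c$, every $k$-wise independent $\pi$ and a fully random $\psi$, some estimator is within $\Delta$ of $HD(u,v)$ with probability at least $1-\delta$ for each pair $u,v$. Define $\mathrm{err}_{\rm Bin}$ in the same way for BinSketch alone, on binary inputs. All our upper bounds are attained by Cham and BinHamming.

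## 4 Cabin and Cham with limited independence – construction and analysis

Let $d\ge2s$, $k\ge2$ and
$$r=\lfloor k/2\rfloor,\qquad \lambda_j=\binom sj d^{1-j},\qquad \sigma_j=\max\{1,\sqrt{\lambda_j}\}.$$
Thus $\lambda_1=s$ and $\sqrt{\lambda_2}=\Theta(s/\sqrt d)$. Since $d\ge 2s$,
$$\lambda_{j+1}\le\frac{\lambda_j}{2(j+1)},\qquad\text{and hence}\qquad \binom ji\lambda_j\le\lambda_i\quad(i\le j).\tag{1}$$

Fix a set $A$ of $m\le s$ attributes, which we call balls. Let $\ell_b$ be the load of bin $b$, and let $B_i$ be the number of bins of load $i$. We call $B=(B_0,B_1,\dots)$ the *profile*. The number of $j$-sets of balls that share a bin is $C_j=\sum_b\binom{\ell_b}{j}$.

Let $Z$ be the weight of the sketch of the indicator vector $1_A$. Put $\theta=1$ for BinSketch and $\theta=1/2$ for Cabin. Given $\pi$, the bits of the sketch are independent, and bit $b$ is $1$ with probability $1-(1-\theta)^{\ell_b}$. The binomial theorem and binomial inversion give
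$$W(B):=\mathbb E[Z\mid B]=\sum_{j\ge1}(-1)^{j-1}\theta^jC_j,\qquad B_i=\sum_{j\ge i}(-1)^{j-i}\binom jiC_j.\tag{2}$$
For BinSketch $Z=W(B)$, and for Cabin $\mathrm{Var}(Z\mid B)\le s/4$.

We write $P$ for the law of $B$ under a fully random $\pi$, and $\mathbb E_0$, $\mathrm{Var}_0$ for the corresponding moments. Put $Y_j=C_j-\mathbb E_0C_j$, and note that $\mathbb E_0C_j\le\lambda_j$.

**Lemma 2.** *(a) $\mathrm{Var}_0C_j\le(3/2)^j\lambda_j$. Hence $\sum_{j\ge2}\sqrt{\mathrm{Var}_0C_j}\le3\sqrt{\lambda_2}$, and $\mathrm{Var}_0B_i=O(3^i\lambda_i)$ with an absolute constant.*

*(b) For fixed $j\ge2$ and $q$, $|\mathbb E_0Y_j^q|=O(\sigma_j^{2\lfloor q/2\rfloor})$.*

*Proof.* Write $C_j=\sum_SX_S$, where $X_S$ indicates that the $j$-set $S$ lies in one bin.

(a) Disjoint sets are independent, and $\mathbb E_0X_SX_{S'}=d^{1-2j+i}$ when $|S\cap S'|=i\ge1$. Therefore
$$\mathrm{Var}_0C_j\le\lambda_j\sum_i\binom ji(s/d)^{j-i}\le(3/2)^j\lambda_j.$$
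The second claim follows from $\lambda_j\le6^{2-j}\lambda_2$. For the third, (1), (2) and $\binom{i+g}i\le2^{i+g}$ give
$$\sqrt{\mathrm{Var}_0B_i}\le\sum_{g\ge0}\binom{i+g}i\sqrt{(3/2)^{i+g}\lambda_{i+g}}\le\sqrt{3^i\lambda_i}\,\sum_{g\ge0}\sqrt{(3/2)^g/g!}.$$

(b) Expand $Y_j^q$ over $q$-tuples of sets. Split each tuple into connected components, where two sets are adjacent if they meet. Different components are independent, and a component with one member has mean zero. So only tuples with at most $\lfloor q/2\rfloor$ components contribute.

A component covering $v$ balls imposes $v-1$ independent equalities, and each of its sets accounts for at most $j-1$ of them. Hence every term in the expansion of its product $\prod_S(X_S-d^{1-j})$ has mean at most $d^{1-v}$ in absolute value. There are $O(s^v)$ such components, and $s^vd^{1-v}=O(\sigma_j^2)$ for $v\ge j$. ∎

### 4.1 Concentration of the number of non-empty bins

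For $2\le j\le r+1$ put $q_j=\lfloor k/j\rfloor\ge1$ and
$$p_j(x)=(\sigma_j/x)^{2\lfloor q_j/2\rfloor}\cdot\min\{1,\sigma_j^2/x\}^{\,q_j\bmod2}.$$
For $\delta\in(0,1)$, the solution of $p_j(D_j)=\delta$ is
$$D_j=\begin{cases}\sigma_j\,\delta^{-1/q_j},&q_j\text{ even},\\ \sigma_j\min\{\delta^{-1/(q_j-1)},(\sigma_j/\delta)^{1/q_j}\},&q_j\text{ odd},\end{cases}$$
where $\delta^{-1/0}=\infty$. For $a\ge1$ we have
$$p_j(aD_j)\le\delta/a,\qquad p_j(D_j/a)\ge\min\{1,a\delta\}.\tag{3}$$
The quantity that governs the error is
$$\Phi=\max_{2\le j\le r+1}\Phi_j,\qquad \Phi_j=\min\{\lambda_{j-1},D_j\}.$$
For example, if $k\in\{2,3\}$ and $\lambda_2\ge1$, then $\Phi=\min\{s,\lambda_2/\delta\}$.

**Lemma 3.** *Let $N$ be the number of non-empty bins and $\mu=\mathbb E_0N$. For every $k$-wise independent $\pi$:*

*(a) $\mathbb E|N-\mu|\le3\sqrt{\lambda_2}+2\lambda_{r+1}$;*

*(b) $|N-\mu|=O_k(\Phi)$ with probability at least $1-\delta/4$.*

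*Proof.* For $J\ge2$, Bonferroni's inequalities give $|N-\sum_{j=1}^{J-1}(-1)^{j-1}C_j|\le C_J$. Apply this both pointwise and under $\mathbb E_0$. Since $C_1=m$,
$$|N-\mu|\le\sum_{j=2}^{J-1}|Y_j|+C_J+\lambda_J.\tag{4}$$
The first $q_j$ moments of $C_j$ are the same as under full independence. Taking $J=r+1$ and using Lemma 2(a) proves (a).

For (b), we first show that $\Pr[|Y_j|\ge x]=O(p_j(x))$. Write $q=q_j$. Markov's inequality for $Y_j^{2\lfloor q/2\rfloor}$ suffices unless $q$ is odd and $x>\sigma_j^2$. In that case $|Y_j|\ge x$ implies $C_jY_j^{q-1}\ge x^q$. This variable is non-negative and has mean $O(\sigma_j^{q+1})$ by Lemma 2(b), so Markov's inequality applies again.

We may assume $\Phi<s$. Let $J$ be the least index with $\lambda_J\le\Phi$. Since $q_{r+1}=1$, we have $\Phi_{r+1}\ge\lambda_{r+1}$, so $2\le J\le r+1$. For $2\le j\le J$ we have $\lambda_{j-1}>\Phi$, and therefore $D_j\le\Phi$. By (3) and a union bound, all these $|Y_j|$ are $O_k(\Phi)$ with probability at least $1-\delta/4$. Now use (4) with $C_J\le|Y_J|+\lambda_J$. ∎

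We have $L(\mu)=m$ and $0\le L'\le2$ on $[0,d/2]$. Hence
$$|L(N)-m|\le2|N-\mu|.\tag{5}$$
Applying (5) to the supports of $u'$, $v'$ and $u'\vee v'$ bounds the error of BinHamming.

### 4.2 Trades

Fix $j\ge2$. Define $\tau_i=(-1)^{j-i}\binom ji$ for $0\le i\le j$, and $\tau_i=0$ otherwise. A *trade by $t$* replaces $B$ with $B+t\tau$.

The sum $\sum_i\tau_i\binom ih$ is $1$ for $h=j$ and $0$ otherwise. So a trade adds $t$ to $C_j$ and preserves every other $C_h$, including $C_0=d$ and $C_1=m$. The result is a profile whenever its entries are non-negative. By (2), the trade changes $W$ by $(-1)^{j-1}\theta^jt$.

Write $\langle x\rangle$ for the unit mass at $x$. Call a finitely supported signed measure on $\mathbb Z$ *balanced* if it annihilates all polynomials of degree at most $\lfloor k/j\rfloor$.

**Lemma 4.** *For each profile $B$, let $\nu_B$ be balanced and supported on those $t$ for which $B+t\tau$ is a profile. Suppose that*
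$$Q=P+\sum_BP(B)\sum_t\nu_B(t)\langle B+t\tau\rangle$$
*is non-negative. Then $Q$ is a probability law, and a uniformly random map with a profile drawn from $Q$ is $k$-wise independent.*

*Proof.* Balanced measures have total mass zero, so $Q$ has mass one. Prescribe the bins of $k'\le k$ balls, with $\kappa_b$ of them in bin $b$. Given the loads, this event has probability $\prod_b(\ell_b)_{\kappa_b}/(m)_{k'}$, in falling-factorial notation.

Given only the profile, we average this expression over permutations of the bins. The result is a symmetric polynomial of degree at most $k$ in the loads. It is therefore a linear combination of products of power sums $\sum_b\ell_b^i$ whose exponents add up to at most $k$.

The $i$-th power sum is a linear combination of $C_1,\dots,C_i$. Along a trade it is constant for $i<j$ and affine in $t$ for $i\ge j$. So the conditional probability has degree at most $\lfloor k/j\rfloor$ in $t$, and its mean is the same under $Q$ and $P$. ∎

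Fix $K\ge1$. Call $B$ *typical* if
$$|W(B)-\mathbb E_0W|\le K\sqrt{\lambda_2}\qquad\text{and}\qquad|B_i-\mathbb E_0B_i|\le K\sqrt{6^i\lambda_i}\ \text{ for all }i.$$
By Lemma 2(a), Chebyshev's inequality and a union bound, $P(\text{typical})\ge1-O(K^{-2})$.

**Lemma 5.** *Let $\lambda_j\ge64K^26^j$ and $(1-\frac1{4j})s\le m\le s$, and let $B$ be typical.*

*(a) For every integer $t\in[-\lambda_j/8,\ \lambda_{j-1}/(8j)]$, $B+t\tau$ is a profile with at least $s/8$ bins of load one. This range contains $[-\lambda_j/8,\lambda_j/8]$.*

*(b) Fix $j$, $K$ and $\kappa$. If $\lambda_j$ is large enough, then $P(B+t\tau)=\Omega(P(B))$ for $0\le t\le\kappa\sigma_j$.*

*Proof.* (a) For $i\le j$ we have $\binom mi/\binom si\ge1-i(s-m)/s\ge3/4$. Also $(1-1/d)^m\ge1/2$. Hence
$$\beta_i:=\mathbb E_0B_i=\binom mid^{1-i}(1-1/d)^{m-i}\ge3\lambda_i/8,$$
and typicality gives $B_i\ge\lambda_i/4$.

If $t<0$, entry $i$ changes by at most $\binom ji\lambda_j/8\le\lambda_i/8$, by (1). If $t>0$, entry $j$ grows, and each entry $i<j$ changes by at most $j\binom{j-1}i\lambda_{j-1}/(8j)\le\lambda_i/8$. The last assertion follows from (1).

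(b) We have $P(B)=d^{-m}\,d!\,m!/\prod_iB_i!\,(i!)^{B_i}$. Every profile $B'$ on the way from $B$ to $B+t\tau$ satisfies $B'_i=\beta_i(1+O(1/\sigma_j))$ for $i\le j$. Therefore
$$\frac{P(B'+\tau)}{P(B')}=(1+O(1/\sigma_j))\prod_{i\le j}(i!\,\beta_i)^{-\tau_i}.$$
Now $i!\,\beta_i=d(1-1/d)^m\,(m/(d-1))^i\,(1+O(1/s))$, and $\sum_i\tau_i=\sum_ii\tau_i=0$. So each of the $O(\sigma_j)$ steps changes the probability by a factor $1+O(1/\sigma_j)$. ∎

The simplest of our families is the following.

> **Algorithm 1.** A hard $k$-wise independent map, for $j=r+1$ and $T\le\lambda_j/8$.
> 1. Throw $m$ balls independently into $d$ bins and record the profile $B$.
> 2. If $B$ is typical, draw $t$ uniformly from $\{-T,\dots,T\}$ and replace $B$ by $B+t\tau$.
> 3. Return a uniformly random map with profile $B$.

Here $\lfloor k/j\rfloor=1$ and $t$ has mean zero. Under the hypotheses of Lemma 5, the output is $k$-wise independent by Lemma 4.

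### 4.3 From trades to estimation error

The *type* of a pair of sketches records how many bins show the patterns $10$, $01$ and $11$. For the pair $(1_A,0)$ it reduces to the weight, so we also denote it by $Z$.

An *experiment* consists of a block of attributes, a $k$-wise independent map on it, an input pair supported in it, and an event. The pair may be random, but is independent of the map. We require the experiment, including its event, to be invariant under permutations of the bins.

**Lemma 6.** *Consider $H$ experiments on disjoint blocks, with events $E_1,\dots,E_H$. Suppose that:*

1. *$\Pr[E_a]\ge\rho$ for each $a$;*
2. *on $E_a$, $Z$ lies in a set $\mathcal W$ that does not depend on $a$, and $\Pr[E_a,Z=z]\le M\rho/|\mathcal W|$ for all $z$;*
3. *on $E_a$, $HD(u,v)$ lies in an interval $I_a$, and these intervals are at least $g$ apart.*

*Join the $H$ maps independently. The result is $k$-wise independent, and every estimator errs by at least $g/2$ on some fixed pair with probability at least $\rho(1-M/H)$.*

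*Proof.* Given $E_a$ and $Z=z$, the sketches are a uniformly random pair of type $z$. Let $e_a(z)$ be the probability that, on such a pair, the estimator answers at distance less than $g/2$ from $I_a$. Then $\sum_ae_a(z)\le1$, so some $a$ has $\sum_{z\in\mathcal W}e_a(z)\le|\mathcal W|/H$. In that experiment, $E_a$ and such an answer occur together with probability at most $M\rho/H$. Finally, fix the input pair by averaging. ∎

For $G\ge H$, the *standard experiments* use the pairs $(1_A,0)$ with $|A|=s-(a-1)\lfloor G/H\rfloor$. The mean $\mathbb E_0W=d(1-(1-\theta/d)^m)$ changes by at most one per ball. So all $H$ means lie within $G$ of one number $z_0$.

Put $\Delta_0=\sqrt{\lambda_2}$ for BinSketch and $\Delta_0=\sqrt s$ for Cabin.

**Lemma 7.** *For each $\varepsilon>0$ there is a $K$ such that the following holds when $\lambda_2$ is large enough in terms of $\varepsilon$. Let $\lambda_j\ge64K^26^j$ and $G=\theta^jT\in[\Delta_0,s/(4j)]$. Let $I\subseteq[-2T,2T]$ be a set of at least $T$ integers in the range of Lemma 5(a). Suppose that for each $m\in[s-G,s]$, some law $Q$ from Lemma 4 satisfies*
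$$Q\ge\frac{\rho}{|I|}\sum_{B\text{ typical}}\ \sum_{t\in I}P(B)\langle B+t\tau\rangle.\tag{6}$$
*Then, under some $k$-wise independent map, every estimator errs by $\Omega_\varepsilon(G)$ on some pair with probability at least $(1-\varepsilon)\rho$.*

*Proof.* Use the standard experiments. By (6), $Q$ is a mixture with one branch that draws a typical $B$ and a uniform $t\in I$. Let $E_a$ be the event that this branch is taken and $|Z-W(B+t\tau)|\le K\sqrt s$. Then $\Pr[E_a]\ge\rho(1-O(K^{-2}))$. Recalling that $Z=W$ for BinSketch, we have $|Z-z_0|=O(KG)$ on $E_a$ for both sketches.

Fix $B$ and $z$. For BinSketch, at most one $t$ gives $Z=z$. For Cabin, $O(K\sqrt s\,\theta^{-j})$ values of $t$ are compatible with $E_a$ and $Z=z$. Each gives $Z=z$ with probability $O(1/\sqrt s)$, because the bins of load one contribute an independent binomial with at least $s/8$ fair trials.

In both cases $\Pr[E_a,Z=z]=O(K\rho/G)$. So Lemma 6 applies with $M=O(K^2)$. Choose $K$ large, and then $H$ large. ∎

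### 4.4 The trade-off at a fixed failure probability

**Theorem 1.** *Fix $\delta\in(0,1)$. There is a $\gamma>0$ such that, for all $k\ge2$ and $2s\le d\le\gamma s^2$,*
$$\mathrm{err}_{\rm Bin}=\Theta\Big(\frac s{\sqrt d}+\lambda_{r+1}\Big),\qquad \Omega\big(\sqrt s+2^{-r}\lambda_{r+1}\big)\le\mathrm{err}_{\rm Cab}\le O\big(\sqrt s+\lambda_{r+1}\big).$$
*The constants depend only on $\delta$. The upper bounds hold for all $d\ge2s$ and for every 4-wise independent $\psi$.*

*Proof.* The upper bounds follow from Lemma 3(a), (5) and Markov's inequality. For Cabin, apply these conditionally on $\psi$ and add Lemma 1(b).

For the lower bounds, note that a small $\gamma$ makes $s$ and $\lambda_2$ as large as we need.

*The error is $\Omega(\Delta_0)$.* Use the standard experiments with fully random maps and $G=\Delta_0$. Let $E_a$ be the event that $B$ is typical and $|Z-W(B)|\le K\sqrt s$. It has probability $1-O(K^{-2})$, and on it $|Z-z_0|=O(KG)$.

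For Cabin, the bins of load one give $\Pr[E_a,Z=z]=O(1/\sqrt s)$. For BinSketch, a trade by $t$ with $j=2$ lowers $Z$ by $t$. Lemma 5(b) then gives
$$\Pr[Z=z-t]=\Omega(\Pr[E_a,Z=z])\qquad(0\le t\le\sigma_2).$$
Summing over $t$ shows that $\Pr[E_a,Z=z]=O(1/\sigma_2)$. In both cases Lemma 6 applies with $M=O_K(1)$. Taking $K$ and then $H$ large makes the failure probability exceed $\delta$.

*The error is $\Omega(\theta^j\lambda_j)$ for $j=r+1$.* Take $K$ from Lemma 7 with $\varepsilon<1-\delta$. By the first part, we may assume $\theta^j\lambda_j\ge48K\Delta_0$. Then
$$\lambda_j^2\ge(48K)^2\lambda_2\ge(48K)^26^{j-2}\lambda_j,$$
so $\lambda_j\ge64K^26^j$.

Algorithm 1 with $T=\lfloor\lambda_j/8\rfloor$ satisfies (6) with $\rho=1$. Moreover $\Delta_0\le\theta^jT\le s/(8j)$, where the second inequality is from (1). Lemma 7 completes the proof. ∎

**Corollary 1.** *Fix $\delta$, and let $d\ge2s$.*

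*(a) For fixed $k$, $\mathrm{err}_{\rm Cab}=O(\sqrt s)$ if and only if $d=\Omega(s^{1+1/(2r)})$.*

*(b) Let $d=\Theta(s)$ and fix $\varepsilon\in(0,1)$. If $k\ge(1+\varepsilon)\ln s/\ln\ln s$, then $\mathrm{err}_{\rm Cab}=O(\sqrt s)$. If $k\le(1-\varepsilon)\ln s/\ln\ln s$, then $\mathrm{err}_{\rm Cab}\ge s^{(1+\varepsilon)/2-o(1)}$.*

*Proof.* For (a), $\lambda_{r+1}=\Theta(s(s/d)^r)$. For (b), $\ln\lambda_{r+1}=\ln s-r\ln r+O(r)$ when $r\le\ln s$, and $\lambda_{r+1}$ is non-increasing in $r$. ∎

### 4.5 Every failure probability

**Theorem 2.** *Fix $k\ge2$. There is a $\gamma>0$ such that, for all $0<\delta\le\gamma$ and $2s\le d\le\gamma s^2$,*
$$\mathrm{err}_{\rm Bin}=\Theta(\Phi),\qquad\mathrm{err}_{\rm Cab}=\Theta\Big(\Phi+\min\big\{s,\sqrt{s\ln(1/\delta)}\big\}\Big).$$
*The constants depend only on $k$.*

*Proof.* The upper bounds follow from Lemma 3(b) and (5), together with Hoeffding's inequality for BinEm. We prove the lower bounds in four steps.

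*Step 1: the second term for Cabin.* Under a fully random $\pi$, the law of the sketch of $1_A$ depends on $m$ only through the number of ones after BinEm. That number is binomial with $m$ fair trials.

Compare $m=s$ with $m=s-g$, where $g\le s/2$. By Stirling's formula, each integer in $[s/2-\sqrt s,s/2]$ has probability $\Omega(s^{-1/2})e^{-O(g^2/s)}$ under both laws. If $g$ is a small multiple of $\min\{s,\sqrt{s\ln(1/\delta)}\}$, the two laws share mass greater than $2\delta$. Every estimator then errs by at least $g/2$ on one of the two inputs with probability greater than $\delta$.

*Step 2: the choice of $j$.* Take $K$ from Lemma 7 with $\varepsilon=1/2$, and let $K_0$ be a large constant. For small $\gamma$ we have $\lambda_2\ge K_0$. Also
$$\Phi_2\ge\min\{s,\ \sigma_2\delta^{-1/q_2}\}.\tag{7}$$
We claim that every $j\le r+1$ with $\lambda_j<K_0$ has $\Phi_j=O(\Phi_2)$.

- If $j\ge4$, then $\lambda_{j-1}=O(d/s)$ and $\lambda_{j-1}\le\lambda_2s/d$. Hence $\Phi_j^2=O(\lambda_2)$.
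- If $j=3$, then $\Phi_3\le s$ and $\Phi_3\le\sqrt{\lambda_2D_3}=O(\sigma_2\delta^{-1/(2q_3)})$. The claim follows because $q_2\le2q_3$ for $k\ge3$.

We can therefore fix $j$ with $\lambda_j\ge K_0$, $\Phi_j\ge\Phi_2$ and $\Phi_j=\Omega(\Phi)$.

*Step 3: a balanced measure with mass far from zero.* Put $q=q_j$, $e=2\lfloor q/2\rfloor$ and $h=\lceil\sigma_j\rceil$. Let $\Lambda_0,\dots,\Lambda_e$ be the Lagrange polynomials for the nodes $0,h,\dots,eh$. Define
$$R_x=\langle x\rangle-\sum_{i=0}^e\Lambda_i(x)\langle ih\rangle,\qquad\omega(x)=\prod_{i=0}^e(x-ih).$$
The measure $R_x$ annihilates polynomials of degree at most $e$. On a monic polynomial of degree $e+1$ it takes the value $\omega(x)$. For $|x|\ge h$ we have $|\Lambda_i(x)|=O((|x|/\sigma_j)^e)$.

Let $t\ge(k+1)h$. If $q$ is even, put $\nu_t=p_j(t)R_t$. If $q$ is odd, put $y=\min\{t,\lfloor\lambda_j/8\rfloor\}\ge h$ and
$$\nu_t=p_j(t)\Big(R_t+\frac{\omega(t)}{|\omega(-y)|}R_{-y}\Big).$$
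In the odd case $0<\omega(t)\le t^q$, $\omega(-y)\le-y^q$ and $p_j(t)=O((\sigma_j/t)^e\,y/t)$.

So in both cases $\nu_t$ is balanced. It has mass $p_j(t)$ at $t$, masses of size $O(1)$ at the nodes, and otherwise only a non-negative mass at $-y$.

*Step 4: the family.* For a constant $\eta\in(0,1)$ chosen below, put
$$\xi=\min\{\eta,1/k\}/16,\qquad T=\lfloor\xi\Phi_j\rfloor,\qquad I=\{T+1,\dots,2T\}.$$
By (7), a small $\gamma$ ensures $T\ge(k+1)\lceil\sigma_2\rceil$. Since $2T\le\lambda_{j-1}/(8j)$, each $\nu_t$ with $t\in I$ is supported in the range of Lemma 5(a).

In Lemma 4, take $\nu_B=\frac\eta T\sum_{t\in I}\nu_t$ for typical $B$, and $\nu_B=0$ otherwise. Only the nodes can carry negative mass. The negative mass that reaches a profile $B^*$ is at most
$$O(\eta)\sum_{0\le i\le e:\ B^*-ih\tau\text{ typical}}P(B^*-ih\tau)=O(\eta)P(B^*),$$
by Lemma 5(b). Choose $\eta$, depending only on $k$, so that this is at most $P(B^*)$.

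Then $Q\ge0$, and (6) holds with $\rho=\eta\,p_j(2T)$. By (3), $\rho\ge\min\{\eta,8\delta\}=8\delta$ for small $\gamma$.

Put $G=\theta^jT\le s/(4j)$. If $G\ge\Delta_0$, Lemma 7 gives error $\Omega(\Phi)$ with probability at least $4\delta$. This always applies to BinSketch. For Cabin, $G<\Delta_0$ means $\Phi=O(\sqrt s)$, which Step 1 covers. ∎

Now take the dimension $d=s\sqrt{(s/2)\ln(6/\delta)}$ of [1], with $k\in\{2,3\}$. For each small fixed $\delta$ and all large $s$, Theorem 2 gives error
$$\Theta\Big(\frac{\sqrt s}{\delta\sqrt{\ln(1/\delta)}}\Big).$$
For small $\delta$ this exceeds the bound $11\sqrt{s\ln(7/\delta)}$ stated there. More generally, for $d=\Theta(s^{3/2})$ every $\Phi_j$ with $j\ge3$ is $O(\sqrt s)$. Hence $\Phi=O(\sqrt s)$ exactly when $\delta=\Omega(s^{-\lfloor k/4\rfloor/2})$.

**Estimators that see the maps.** The lower bounds above use only $n=O(s)$ attributes. For large $n$ they also hold if the estimator is given $\pi$ and $\psi$. Replace each block by $R$ independent copies, and place the input in a random copy. Given the maps, the sketch follows the empirical law of $R$ independent samples. As $R\to\infty$, the sketch therefore becomes independent of the maps in total variation. The estimator could then have sampled the maps itself.

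### 4.6 Replacing OR by another one-bit rule

Let $f:\{0,1,2,\dots\}\to\{0,1\}$ satisfy $f(0)=0$ and $f(1)=1$. The *$f$-sketch* of a binary vector applies $f$ to the number of ones that land in each bin. Define $\mathrm{err}_f$ as in Section 3.2.

A trade need not change the weight of such a sketch. For instance, if $f(0),\dots,f(3)$ are $0,1,1,0$, then trades with $j=3$ preserve it. The proof below shows that a trade always affects the distance between two sketches.

**Theorem 3.** *Fix $k\ge2$ and $\delta\in(0,1)$. There is a $K_1$ such that, if $d\ge2s$ and $\lambda_{r+1}\ge K_1\sqrt s$, then every such $f$ has*
$$\mathrm{err}_f=\Omega\big(\min\{\lambda_{r+1},s^{3/4}\}\big).$$
*In particular, error $O(\sqrt s)$ requires $d=\Omega(s^{1+1/(2r)})$.*

*Proof.* Put $j=r+1$. The hypothesis implies $s\ge K_1^2$. Shrinking $s$ by a constant factor changes $\lambda_j$ by a constant factor, so we may assume that $s/d$ is below any fixed constant.

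Every experiment uses Algorithm 1 with $m=s$ and $T=\lfloor\min\{\lambda_j/8,s^{3/4}\}\rfloor$. The input is random. Each attribute independently belongs to $u$ only, to $v$ only, or to both, with probabilities $\alpha=(\alpha_1,\alpha_2,\alpha_3)$. Otherwise it belongs to neither.

Let $F_\ell(\alpha)\in\mathbb R^3$ list the probabilities that a bin of load $\ell$ shows $10$, $01$ and $11$. Put $w_h=\sum_i(-1)^{h-i}\binom hiF_i$. Then
$$\mathbb E[Z\mid B]=\sum_hC_hw_h(\alpha),\qquad w_0=0,\qquad w_1(\alpha)=\alpha.$$
Each $w_h$ has norm at most $2^h$ and Lipschitz constant $O(h2^h)$. A trade by $t$ moves $\mathbb E[Z\mid B]$ by $tw_j(\alpha)$.

*The direction of a trade.* Write $f(\ell)=\sum_if_i\binom\ell i$, $X=\alpha_1+\alpha_3$ and $Y=\alpha_2+\alpha_3$. Two bits $x,x'$ satisfy $x\oplus x'=x+x'-2xx'$. Expanding $f$ over subsets of the balls in a bin shows that the first two coordinates of $w_j$ add up to
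$$f_j(X^j+Y^j)-2\sum_{S\cup S'=\{1,\dots,j\}}f_{|S|}f_{|S'|}\,X^{|S\setminus S'|}\,Y^{|S'\setminus S|}\,\alpha_3^{|S\cap S'|}.\tag{8}$$
On $\{0,\dots,j\}$, the function $f$ is not constant and takes some value at least $(j+1)/2$ times. Its interpolating polynomial therefore has a degree $i$ with $j/2<i\le j$, and $f_i\ne0$. The coefficient of $X^{j-i}Y^{j-i}\alpha_3^{2i-j}$ in (8) is a non-zero multiple of $f_i^2$.

So we can fix $\alpha^*$ in the interior of the simplex at which (8) is non-zero. Put $w=w_j(\alpha^*)$. These choices depend only on $f(0),\dots,f(j)$, so the constants below are uniform in $f$.

*The experiments.* Let $\Gamma(\alpha)=\sum_h\lambda_hw_h(\alpha)$. By (1), the map $\Gamma(\alpha)/s-\alpha$ has Lipschitz constant $O(s/d)$. For $a=1,\dots,H$, the contraction principle gives $\alpha^a$ with
$$\Gamma(\alpha^a)=\Gamma(\alpha^*)+(aT/H)\,w,\qquad|\alpha^a-\alpha^*|=O(T/s).$$
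Moreover $s(\alpha^a-\alpha^{a'})=((a-a')T/H)\,(w+O(s/d))$. Since (8) is non-zero at $\alpha^*$, the expected distances $s(\alpha^a_1+\alpha^a_2)$ are $\Omega(T/H)$ apart.

Experiment $a$ uses $\alpha^a$. Let $E_a$ be the event that the initial profile $B$ is typical and that each of the following is within $K\sqrt s$ of its mean:

- the distance $HD(u,v)$;
- the vector $\sum_hC_h(B)\,w_h(\alpha^a)$;
- the type $Z$, whose mean is taken given the traded profile.

By Lemma 2(a), (1) and Chebyshev's inequality, $\Pr[E_a]\ge1-O(K^{-2})$. Since $T^2/s\le\sqrt s$, on $E_a$ we have
$$Z=\Gamma(\alpha^*)+(aT/H+t)\,w+O(K\sqrt s).$$
Thus, once $T\ge K\sqrt s$, all the experiments place $Z$ in one tube containing $O(K^2Ts)$ lattice points.

For a given $z$, only $O(K\sqrt s)$ values of $t$ are compatible with this relation. Each gives $Z=z$ with probability $O(s^{-3/2})$, because the bins of load one contribute an independent non-degenerate multinomial with at least $s/8$ trials. Hence $\Pr[E_a,Z=z]=O(K/(Ts))$, and $M=O(K^3)$ in Lemma 6.

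Choose $K$ and then $H$ large. Finally choose $K_1$ so that $T/H$ is a large multiple of $K\sqrt s$. The intervals for $HD(u,v)$ are then $\Omega(T)$ apart, and Lemma 6 completes the proof. ∎

## 5 Conclusion

We have determined the rate at which Cabin exchanges dimension for independence. Under $k$-wise independence, the number of collisions among $\lfloor k/2\rfloor+1$ attributes is the first count that need not concentrate, and its mean sets the additional error. Neither a different estimator nor a different one-bit function of the load improves the exponent.

Several questions remain. Our lower bounds use specially built families, and particular ones, such as random polynomials, may behave better. We have not treated $d<2s$, or the case in which $k$ and $1/\delta$ grow together. For growing $k$, our bounds for Cabin differ by a factor $2^{\lfloor k/2\rfloor}$, although those for BinSketch match. It would also be useful to remove the cap $s^{3/4}$ from Theorem 3.
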